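# The Exact Price of Almost Sure Convergence for Monotone Stochastic Generalized Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study monotone inclusions with an expectation-valued Lipschitz part and ask how many samples a scheme needs if the points it reports must converge almost surely. The variance-reduced splitting scheme of Cui and Shanbhag converges almost surely and reaches an expected Fitzpatrick gap of $\epsilon$ with $\mathcal O(\epsilon^{-(2+\delta)})$ samples. Without convergence, $\mathcal O(\epsilon^{-2})$ samples suffice. We show that the excess can be reduced to an iterated logarithm and no further, and we identify the constant. Suppose the domain lies in a ball of radius $R$ and the noise has variance at most $\sigma^2$ in each direction. Then the minimax sample complexity among almost surely convergent schemes is
$$(2+o(1))\,\sigma^2R^2\epsilon^{-2}\ln\ln(1/\epsilon).$$
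The bound is attained by an *audited stochastic modified forward-backward splitting scheme* (**a-SMFBS**), which converges to the least-norm solution and needs only second moments of the noise. We also show that no almost surely convergent scheme has the rate $\mathcal O(1/\sqrt m)$ after $m$ samples, even with an instance-dependent constant.

## I. Introduction

A stochastic generalized equation asks for an $x\in\mathbb R^n$ such that
$$0\in T(x)\triangleq A(x)+B(x),\qquad A(x)\triangleq\mathbb E[A(x,\omega)].\tag{SGE}$$
Here $A$ is monotone, Lipschitz and accessible through samples, while $B$ is maximal monotone with a tractable resolvent. Two guarantees are usually sought: the iterates should converge to a solution, and a gap function should decay quickly along them.

Cui and Shanbhag [1] obtain both by running Tseng's splitting [2] with batch sizes $N_k$ satisfying $\sum_k1/N_k<\infty$. Their sample complexity is $\mathcal O(\epsilon^{-(2+\delta)})$ for any $\delta>0$, slightly above the optimal order $\epsilon^{-2}$. Is this loss a feature of their scheme, or is it the cost of convergence itself?

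We show that part of it is unavoidable. Among all schemes whose reported points converge almost surely (a.s.), the best worst-case expected gap after $m$ samples is $(1+o(1))R\tau_m$, where
$$\tau_m\triangleq\sigma\sqrt{2\ln\ln m/m}.$$

### A. Two motivating examples

*(a) Sharing a load between two suppliers.* Let $x\in[-1,1]$ describe the split, and let $a$ be the difference in expected unit costs. Then $A\equiv a$ and $B$ is the normal cone of $[-1,1]$. If $a\ne0$, the decision should move to an endpoint as soon as the data permit. If $a=0$, every split is optimal, and the decision should eventually stop moving. These two demands conflict.

*(b) Convex programs and zero-sum games.* Such problems often have a continuum of solutions. When each reported point is implemented, a small gap does not prevent the decisions from wandering along the solution set forever. Our results also hold for the optimality gap and the duality gap of these problems.

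### B. Related work

*(a) Stochastic splitting and extragradient schemes.* Stochastic mirror-prox attains the optimal gap $\mathcal O(1/\sqrt m)$ without a convergence guarantee [3]. The mini-batch schemes of [1], [4], [5] converge a.s. when $\sum_k1/N_k<\infty$. Taking $N_k\approx k\ln^{1+\delta}k$ in [1] gives $\mathcal O(\epsilon^{-2}\ln^{1+\delta}(1/\epsilon))$ samples. That analysis cannot shed the logarithm: by the Cauchy–Schwarz inequality on dyadic blocks, $\sum_{k\le K}N_k=\mathcal O(K^2\ln K)$ forces $\sum_k1/N_k=\infty$.

Iterative Tikhonov regularization yields a.s. convergence to the least-norm solution [6]. For minimization, [7] combines a.s. convergence with the rate $m^{-1/2+\delta}$. Recent work treats convergence and divergence of stochastic extragradient variants [8], unbounded variance [9], and near-optimal rates for residuals [10], [11]. We know of no lower bound that isolates the cost of convergence for (SGE), and of no convergent scheme with the rate $\mathcal O(\tau_m)$.

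**Table I. Gap rates and convergence guarantees**

| Scheme | Expected gap | Convergence |
|---|---|---|
| Mirror-prox [3] | $\mathcal O(m^{-1/2})$ | none |
| (vr-SMFBS) [1], $N_k\approx k^{1+\delta}$ | $\mathcal O(m^{-1/(2+\delta)})$ | a.s. |
| (vr-SMFBS), $N_k\approx k\ln^{1+\delta}k$ | $\mathcal O\big((\ln^{1+\delta}m/m)^{1/2}\big)$ | a.s. |
| Proposition 2 | $\mathcal O(h_m/\sqrt m)$ for any $h_m\uparrow\infty$ (optimal) | in probability |
| **(a-SMFBS)** | $(1+o(1))R\tau_m$ (optimal) | a.s. |

*(b) Sequential testing and model selection.* Farrell [12] proved that tests of power one pay an iterated logarithm, and our lower bound adapts his argument. In parametric model selection, consistency is known to conflict with minimax rates [13], and iterated logarithms appear in [14], [15].

### C. Gaps and resolution

(i) *Nonlinear operators.* In Example (a), it is enough to threshold one sample mean. In general, we must decide where to sample and what to test. We reduce the decision to a scalar statistic that bounds the gap of a convergent candidate.

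(ii) *Regularization loses the constant.* The usual analysis of Tikhonov regularization needs a weight much larger than $\tau_m$ for a.s. convergence, and this weight enters the gap. We use heavy regularization only to locate a small region in which to search.

(iii) *False alarms.* When the statistic is large, we switch to a more accurate but less reliable point. This is safe because the Tikhonov path of a fixed operator moves appreciably at only a few scales.

### D. Outline and contributions

Section II provides background. Section III introduces (**a-SMFBS**) and proves its a.s. convergence (Theorem 1) and its rate (Proposition 1). Section IV proves the matching lower bound (Theorem 2) and settles the case of convergence in probability (Proposition 2).

### E. Comments on the model

A *scheme* queries points adaptively, may randomize, and may use $B$ freely. After $m$ samples it reports a point $\hat x_m$. Convergence and rates refer to this one sequence. Convergence is a tail property, so its price is asymptotic. We make no claim about practical sample sizes and report no numerics.

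## II. Background

**Assumption 1.** The map $A$ is monotone and $L$-Lipschitz on $\mathbb R^n$. The map $B$ is maximal monotone, and $\|x\|\le R$ on $\operatorname{dom}B$.

Replacing $A,B$ by $A(R\,\cdot),B(R\,\cdot)$ divides the gap below by $R$ and leaves the noise unchanged. We therefore take $R=1$ in the scheme and in all proofs. Let $\mathbb B$ be the closed unit ball. We often use
$$\langle y,u-y\rangle\le\tfrac14\qquad(u\in\mathbb B,\ y\in\mathbb R^n).\tag{1}$$

The operator $T$ is maximal monotone with bounded domain, so it has a zero of least norm, denoted by $x^*$ [16]. As in [1], progress is measured by the Fitzpatrick gap function [17],
$$G(x)\triangleq\sup_{u\in\operatorname{dom}T}\ \sup_{q\in T(u)}\langle q,x-u\rangle .$$
It is convex and nonnegative, and it vanishes exactly at the solutions.

Let $\operatorname{av}$ denote the average over $k=1,\dots,K$. If $q_k\in T(y_k)$ and $\bar y=\operatorname{av}y_k$, then monotonicity gives the standard accuracy certificate [18]
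$$G(\bar y)\le\sup_{u\in\mathbb B}\operatorname{av}\langle q_k,y_k-u\rangle.\tag{2}$$

For $\mu>0$, let $p_\mu$ be the unique zero of $T+\mu I$. The following facts are classical.

**Lemma 1 (Tikhonov path).** *If $\mu>\lambda>0$, then $\|p_\mu-p_\lambda\|^2\le\|p_\lambda\|^2-\|p_\mu\|^2$. Moreover, $p_\mu\to x^*$ as $\mu\downarrow0$.*

*Proof.* Monotonicity gives $(\mu-\lambda)\langle p_\mu,p_\lambda-p_\mu\rangle\ge\lambda\|p_\mu-p_\lambda\|^2\ge0$, which implies the inequality. Since $p_\mu\in\mathbb B$, the path is Cauchy as $\mu\downarrow0$. Its limit is a zero of $T$, because the graph of $T$ is closed. Finally, monotonicity gives $\langle p_\mu,x^*-p_\mu\rangle\ge0$, so $\|p_\mu\|\le\|x^*\|$. ∎

## III. Audited Stochastic Modified Forward-Backward Splitting

### A. Background and assumptions

**Assumption 2.** A query at $y$ with $\|y\|\le2R$ returns $A(y)+w$. Conditionally on the past $\mathcal F$, for every unit vector $e$,
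$$\mathbb E[w\mid\mathcal F]=0,\qquad\mathbb E[\|w\|^2\mid\mathcal F]\le\nu^2,\qquad\mathbb E[\langle w,e\rangle^2\mid\mathcal F]\le\sigma^2,$$
where $0<\sigma\le\nu$.

The state-dependent bound $\nu_1^2\|y\|^2+\nu_2^2$ of [1] implies these variance bounds with $\sigma^2=\nu^2=4\nu_1^2R^2+\nu_2^2$. Below, $C$, $\mathcal O(\cdot)$ and $o(\cdot)$ depend only on $L,R,\nu,\sigma$.

Our building block is the scheme of [1] with a projection added. Take a closed ball $Z\subseteq2\mathbb B$, a weight $\mu\in[0,1]$ and an integer $K\ge1$. The routine $\mathrm{Run}(Z,\mu,K)$ starts at the center $x_1$ of $Z$. With $\gamma=1/(2L+2)$, it computes for $k=1,\dots,K$
$$\begin{aligned}y_k&=(I+\gamma B)^{-1}(x_k-\gamma A_k),\qquad v_k=(x_k-y_k)/\gamma-A_k\in B(y_k),\\x_{k+1}&=\Pi_Z\big(x_k-\gamma(A_k'+v_k)\big).\end{aligned}$$
Here
$$A_k=A(x_k)+\mu x_k+w_k,\qquad A_k'=A(y_k)+\mu y_k+w_k'$$
are each formed from the mean of $K$ fresh samples. The routine returns $\bar y=\operatorname{av}y_k$, using $2K^2$ samples and $K$ resolvents. Put $q_k\triangleq A(y_k)+v_k\in T(y_k)$ and $\bar w\triangleq\operatorname{av}w_k'$.

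**Lemma 2 (One run).** *There is a random variable $\mathcal E\ge\|\bar w\|$ such that*
$$\operatorname{av}\langle q_k+\mu y_k,y_k-u\rangle+\tfrac1{4\gamma}\operatorname{av}\|x_k-y_k\|^2\le\mathcal E\qquad\forall u\in Z.\tag{3}$$
*Conditionally on the history before the run, $\mathbb E[\mathcal E]\le C/K$ and $\mathbb E\|\bar w\|^2\le\nu^2/K^2$. If $Z=\mathbb B$ and $\mu>0$, then*
$$\langle q+\mu\bar y,\bar y-u\rangle\le\mathcal E\qquad\forall u\in\operatorname{dom}T,\ q\in T(u),\tag{4}$$
$$G(\bar y)\le\mathcal E+\mu/4,\qquad\|\bar y-p_\mu\|^2\le\mathcal E/\mu.\tag{5}$$

*Proof.* Note that $\gamma(A'_k+v_k)-(x_k-y_k)=\gamma(A_k'-A_k)$. Expanding the square and using nonexpansiveness of $\Pi_Z$, we get for $u\in Z$
$$\|x_{k+1}-u\|^2\le\|x_k-u\|^2-2\gamma\langle A_k'+v_k,y_k-u\rangle-\|x_k-y_k\|^2+\gamma^2\|A_k'-A_k\|^2.$$
The last term is at most $\frac12\|x_k-y_k\|^2+2\gamma^2\|w_k'-w_k\|^2$. Summing over $k$ and dividing by $2\gamma K$ gives (3) with
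$$\mathcal E\triangleq\frac2{\gamma K}+\gamma\operatorname{av}\|w_k'-w_k\|^2+2\|\bar w\|+|\operatorname{av}\langle w_k',y_k\rangle|.$$
Orthogonality of martingale differences gives $\mathbb E\|\bar w\|^2\le\nu^2/K^2$ and $\mathbb E[\mathcal E]\le(2/\gamma+2\gamma\nu^2+3\nu)/K$.

Inequality (4) follows from (3), monotonicity, and convexity of $\|\cdot\|^2$. The first bound in (5) follows from (1)–(3). The second is (4) with $(u,q)=(p_\mu,-\mu p_\mu)$. ∎

**Parameters.** The scheme proceeds in epochs $j=3,4,\dots$. Let
$$t_j=\ln j,\qquad\eta_j=t_j^{-1/10},\qquad s_{j+1}=(1+\eta_j)s_j.$$
The sequence $s_j$ outgrows every power of $j$. We fix an absolute constant $s_3$ so that $s_j\ge j^4$ for all $j$. Set
$$K_j=\lceil\eta_j^2\sqrt{s_j}\,\rceil,\qquad P_j=\lceil\sqrt{s_j}/\eta_j\rceil,\qquad M_j=P_jK_j,\qquad r_j=\lceil1/\eta_j\rceil,$$
$$\lambda_j=1/\sqrt{s_j},\qquad\mu_j=j^2\lambda_j,\qquad\kappa_j=\eta_j^{-4}\lambda_j.$$
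The *window* of epoch $j$ is $W_j=\{i\ge3:\ j-\eta_j^{-2}<i\le j\}$. Put
$$H_j=\sum_{i\in W_j}M_i,\qquad\theta_j=\sqrt{2t_j/(\sigma^2H_j)}.$$

**Scheme (a-SMFBS), epoch $j$.**

1. *Pilot.* Let $z_j$ be the output of $\mathrm{Run}(\mathbb B,\mu_j,K_j)$.

2. *Probe.* Execute $\mathrm{Run}(Z_j,0,K_j)$ on the small ball $Z_j=(1-\eta_j)z_j+\eta_j(1+\eta_j)\mathbb B$. Store its pairs $(y_k,v_k)$, its output $\bar y_j$, and
$$\hat q_j=\operatorname{av}(A_k'+v_k),\qquad b_j^2=\eta_j^{-2}\operatorname{av}\|y_k-z_j\|^2.$$

3. *Audit.* For $l=1,\dots,P_j$, draw one fresh sample $\tilde A_l(y_k)$ at each $y_k$ and form
$$U_{j,l}=\frac1{\eta_j}\sum_{k=1}^{K_j}\langle\tilde A_l(y_k)+v_k,z_j-y_k\rangle-K_j\eta_j\|\hat q_j\|.$$
With $\bar U_i$ the mean of $U_{i,1},\dots,U_{i,P_i}$, compute
$$S_j=\sum_{i\in W_j}\sum_lU_{i,l},\qquad Q_j=\sum_{i\in W_j}\sum_l(U_{i,l}-\bar U_i)^2,\qquad V_j=\sigma^2\sum_{i\in W_j}M_ib_i^2.$$
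Raise an *alarm* if
$$S_j>\Theta_j\triangleq(1+\eta_j)t_j/\theta_j+\theta_j(V_j/3+Q_j/6).$$

4. *Backup.* Execute $\mathrm{Run}(\mathbb B,\kappa_j,K_j)$ a total of $r_j$ times. Find a smallest closed ball that is centered at one of the outputs and contains more than half of them. Let $f_j$ be the mean of the outputs in this ball. This is a variant of the majority rule of [19].

5. *Report.* Until the next epoch ends, report $f_j$ if there was an alarm. Otherwise report
$$\tilde x_j\triangleq\frac1{H_j}\sum_{i\in W_j}M_i\bar y_i.$$

Before the first epoch ends, any point of $\operatorname{dom}B$ may be reported.

Almost all samples go to the audit. Indeed, $M_j\sim\eta_js_j=s_{j+1}-s_j$, while the other steps use $\mathcal O(\eta_j^3s_j)$ samples. Let $m_j$ be the total number of samples after epoch $j$. We have $\ln s_j\sim j\eta_j$ and $s_{\min W_j}/s_j\to0$, and $\eta_i\sim\eta_j$ uniformly over $i\in W_j$. Consequently,
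$$m_j\sim m_{j+1}\sim H_j\sim s_j,\qquad\ln\ln s_j\sim t_j,\qquad\sum_{i\in W_j}M_i\lambda_i=\mathcal O(\sqrt{s_j}).\tag{6}$$

### B. Almost sure convergence

For the probe of epoch $j$, define the affine function
$$c_j(u)\triangleq\operatorname{av}\langle q_k,u-y_k\rangle.$$
Its gradient is $\bar q_j\triangleq\operatorname{av}q_k=\hat q_j-\bar w_j$. The *signal* of the epoch is
$$\alpha_j\triangleq c_j(z_j)/\eta_j-\eta_j\|\hat q_j\|.$$
The audit estimates this number. Specifically, $U_{j,l}=K_j\alpha_j+\zeta_{j,l}$, where the $\zeta_{j,l}$ are martingale differences with conditional variance at most $\sigma^2K_jb_j^2$.

Let $\mathcal E_j^0$ and $\mathcal E_j$ be the variables of Lemma 2 for the pilot and the probe. By (5),
$$\mathbb E\|z_j-p_{\mu_j}\|^2\le C/(K_j\mu_j)\le C/(\eta_j^2j^2).\tag{7}$$

**Lemma 3 (Properties of the probe).**

(a) $G(\bar y_j)\le\alpha_j+3\mathcal E_j/\eta_j$.

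(b) $\mathbb E[b_j^2]\le1+o(1)$.

(c) $\bar y_j\to x^*$ *a.s.*

*Proof.* Drop the index $j$, and let $d^2=\operatorname{av}\|x_k-y_k\|^2$ for the probe. Inequality (3) reads
$$-c(u)+d^2/(4\gamma)\le\mathcal E\qquad\forall u\in Z.\tag{8}$$
Since $z\in Z$, we have $-c(z)\le\mathcal E$.

(a) For $u\in\mathbb B$, apply (8) at $(1-\eta)z+\eta u-\eta^2\bar q/\|\bar q\|\in Z$, omitting the last term if $\bar q=0$. This gives
$$-(1-\eta)c(z)-\eta c(u)+\eta^2\|\bar q\|\le\mathcal E.$$
Hence $-c(u)\le c(z)/\eta-\eta\|\bar q\|+2\mathcal E/\eta$. Now use $\|\bar q\|\ge\|\hat q\|-\mathcal E$ and (2).

(b) Apply (4) to the pilot with $(u,q)=(y_k,q_k)$ and average over $k$. The result is $c(z)+\mu\langle z,z-\bar y\rangle\le\mathcal E^0$. Adding (8) at $u=z$ yields
$$d^2/(4\gamma)+\mu\langle z,z-\bar y\rangle\le\mathcal E+\mathcal E^0.\tag{9}$$
By (1), it follows that $\mathbb E[d^2]\le C(\mu+1/K)$, which decays faster than any power of $j$.

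Put $\xi_k=(y_k-z)/\eta$. Since $x_k\in Z$, we have $\|z+\xi_k\|\le1+\eta+\|x_k-y_k\|/\eta$. Also $\|\xi_k\|^2\le\|z+\xi_k\|^2-2\langle z,\xi_k\rangle$. Averaging and using (9), we obtain
$$b^2\le(1+\eta+d/\eta)^2+\frac{2(\mathcal E+\mathcal E^0)}{\mu\eta}.$$
The last term has expectation $\mathcal O(\eta^{-3}j^{-2})$, which proves (b).

(c) We have $\|\bar y_j-z_j\|\le3\eta_j+d_j$ and $\sum_j\mathbb E[d_j^2]<\infty$. The bounds (7) are summable, and $p_{\mu_j}\to x^*$. ∎

Thus $\tilde x_j\to x^*$ a.s., and it remains to control the alarms. The next lemma shows that a fixed instance produces a large signal in very few epochs. It counts the scales at which the Tikhonov path moves, an idea related to the metastability bounds of [20].

**Lemma 4 (Large signals are rare).** $\sum_j\eta_j^{15}\,\mathbb P(\alpha_j>\lambda_j/\eta_j)<\infty$.

*Proof.* Let $D_j=\|z_j-p_{\lambda_j}\|$. Monotonicity and (1) give $c_j(p_{\lambda_j})\le\lambda_j/4$. Therefore
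$$c_j(z_j)\le\lambda_j/4+D_j\|\hat q_j\|+D_j\|\bar w_j\|.$$
So $\alpha_j\le\lambda_j/\eta_j$ whenever $D_j\le\eta_j^2$ and $D_j\|\bar w_j\|\le\lambda_j/2$.

The variable $D_j$ is determined before the probe, and $K_j\lambda_j\ge\eta_j^2$. Chebyshev's inequality and (7) then yield
$$\mathbb P(\alpha_j>\lambda_j/\eta_j)\le(1+4\nu^2)\eta_j^{-4}\,\mathbb E[D_j^2]\le C\eta_j^{-4}\big(\eta_j^{-2}j^{-2}+\Delta_j^2\big),$$
where $\Delta_j\triangleq\|p_{\mu_j}-p_{\lambda_j}\|$. It suffices to prove that $\sum_j\eta_j^{11}\Delta_j^2<\infty$.

By Lemma 1, the function $\mu\mapsto-\|p_\mu\|^2$ is nondecreasing. Its Stieltjes measure has mass at most one, and it assigns at least $\Delta_j^2$ to $[\lambda_j,\mu_j]$. Hence
$$\sum_j\eta_j^{11}\Delta_j^2\le\sup_{\lambda>0}\ \sum_{j:\,\lambda\in[\lambda_j,\mu_j]}\eta_j^{11}.$$
Fix $\lambda$, and let $i$ and $j$ be the smallest and largest indices in the inner sum. From $\lambda_i\le\mu_j$ we get $(1+\eta_j)^{j-i}\le s_j/s_i\le j^4$. Thus
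$$j-i\le8\eta_j^{-11}=8(\ln j)^{11/10}.$$
In particular, $\eta_i/\eta_j$ is bounded by an absolute constant. The inner sum is at most $(1+8\eta_j^{-11})\eta_i^{11}$, so it is bounded uniformly in $\lambda$. ∎

**Lemma 5 (Alarms are rare).** $\sum_j\eta_j^{17}\,\mathbb P(\text{alarm in epoch }j)<\infty$.

*Proof.* We use Delyon's inequality [21],
$$e^{x-x^2/6}\le1+x+x^2/3\qquad(x\in\mathbb R).$$
It holds because $\ln(1+x+x^2/3)-x+x^2/6$ vanishes at zero and has derivative $x^3/(9+9x+3x^2)$.

In this proof, $\sum\zeta$ and $\sum\zeta^2$ range over the window $W_j$. Successive conditioning gives
$$\mathbb E\exp\Big(\theta_j\sum\zeta-\tfrac{\theta_j^2}6\sum\zeta^2-\tfrac{\theta_j^2}3V_j\Big)\le1.$$
Let $\bar\zeta_i$ be the mean of the $\zeta_{i,l}$ in epoch $i$. Then $\sum\zeta^2=Q_j+\sum_{i\in W_j}P_i\bar\zeta_i^{\,2}$, and
$$\theta_j^2\,\mathbb E\sum_{i\in W_j}P_i\bar\zeta_i^{\,2}\le C\theta_j^2\sum_{i\in W_j}K_i=\mathcal O\big(t_j\eta_j^{-2}s_j^{-1/2}\big)=o(1/j).$$
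Two applications of Markov's inequality show that, for large $j$, with probability at least $1-2/j$,
$$\theta_j\sum\zeta\le t_j+1+\theta_j^2(V_j/3+Q_j/6).$$

Suppose in addition that $\alpha_i\le\lambda_i/\eta_i$ for all $i\in W_j$. By (6),
$$\theta_j\sum_{i\in W_j}M_i\alpha_i\le C\sqrt{t_j}/\eta_j=C\eta_j^{-6}.$$
For large $j$, this is less than $\eta_jt_j-1=\eta_j^{-9}-1$. Since $S_j=\sum_{i\in W_j}M_i\alpha_i+\sum\zeta$, no alarm is raised. Therefore
$$\mathbb P(\text{alarm in epoch }j)\le\frac2j+\sum_{i\in W_j}\mathbb P(\alpha_i>\lambda_i/\eta_i).$$
The series $\sum_j\eta_j^{17}/j=\sum_j1/(j\ln^{1.7}j)$ converges. Each $i$ belongs to $\mathcal O(\eta_i^{-2})$ windows $W_j$, and $\eta_j\le\eta_i$ for each of them. Lemma 4 completes the proof. ∎

**Theorem 1 (a.s. convergence of (a-SMFBS)).** *Under Assumptions 1 and 2, the reported points $\hat x_m$ converge a.s. to $x^*$.*

*Proof.* Call a backup run *good* if its output lies within $\sqrt{\eta_j}$ of $p_{\kappa_j}$. By (5), a run is bad with conditional probability at most $C/(K_j\kappa_j\eta_j)\le C\eta_j$. This is at most $1/4$ for large $j$.

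Condition on the history through the audit. By the Azuma–Hoeffding inequality, more than half of the runs are good except with probability $e^{-r_j/8}$, which is at most $\eta_j^{17}$ for large $j$.

If more than half are good, the ball chosen in Step 4 has radius at most $2\sqrt{\eta_j}$ and contains a good output. Then $\|f_j-p_{\kappa_j}\|\le5\sqrt{\eta_j}$. By Lemma 5,
$$\sum_j\mathbb P\big(\text{alarm in epoch }j,\ \|f_j-p_{\kappa_j}\|>5\sqrt{\eta_j}\big)<\infty.$$
The Borel–Cantelli lemma and Lemma 1 show that $f_j\to x^*$ a.s. along the epochs with an alarm. In the other epochs the scheme reports $\tilde x_j$, which converges a.s. to $x^*$ by Lemma 3(c). ∎

### C. Rate and complexity analysis

**Proposition 1 (Rate and complexity of (a-SMFBS)).** *The following hold uniformly over all dimensions and all instances satisfying Assumptions 1 and 2.*

(a) *We have $\mathbb E[G(\hat x_m)]\le(1+o(1))R\tau_m$. Computing $\hat x_m$ takes $\mathcal O(\sqrt m)$ resolvents.*

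(b) *As $\epsilon\downarrow0$, we have $\mathbb E[G(\hat x_m)]\le\epsilon$ for all $m\ge(2+o(1))\sigma^2R^2\epsilon^{-2}\ln\ln(1/\epsilon)$.*

*Proof.* (a) Again let $\sum\zeta$ range over $W_j$. If there is no alarm, then
$$\sum_{i\in W_j}M_i\alpha_i=S_j-\sum\zeta\le\Theta_j+\Big|\sum\zeta\Big|.$$
By convexity of $G$ and Lemma 3(a), the point reported after epoch $j$ satisfies, with or without an alarm,
$$G(\hat x_{m_j})\le G(f_j)+\frac1{H_j}\Big(\Theta_j+\Big|\sum\zeta\Big|+3\sum_{i\in W_j}\frac{M_i\mathcal E_i}{\eta_i}\Big).\tag{10}$$

Lemma 3(b) gives
$$\mathbb E[Q_j]\le\mathbb E\sum\zeta^2\le\mathbb E[V_j]\le(1+o(1))\sigma^2H_j.$$
Hence
$$\mathbb E[\Theta_j]\le(1+o(1))\Big(\frac{t_j}{\theta_j}+\frac{\theta_j\sigma^2H_j}2\Big)=(1+o(1))\,\sigma\sqrt{2t_jH_j}.$$

We now bound the remaining terms of (10). By orthogonality, Lemma 2 and (6),
$$\frac{\mathbb E|\sum\zeta|}{H_j}=\mathcal O(s_j^{-1/2}),\qquad\frac1{H_j}\sum_{i\in W_j}\frac{M_i\,\mathbb E[\mathcal E_i]}{\eta_i}=\mathcal O(\eta_j^{-3}s_j^{-1/2}).$$
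The point $f_j$ is a convex combination of the backup outputs with weights at most $2/r_j$. Since $G\ge0$, inequality (5) gives
$$\mathbb E[G(f_j)]\le2(C/K_j+\kappa_j/4)=\mathcal O(\eta_j^{-4}s_j^{-1/2}).$$
Because $\sqrt{t_j}=\eta_j^{-5}$, all three terms are $o(\sqrt{t_j/s_j})$. Thus
$$\mathbb E[G(\hat x_{m_j})]\le(1+o(1))\,\sigma\sqrt{2t_j/s_j}.$$
By (6), this is the claimed bound for every $m\in[m_j,m_{j+1})$.

Epoch $j$ uses $(r_j+2)K_j=\mathcal O(\sqrt{s_{j+1}}-\sqrt{s_j})$ resolvents. These counts sum to $\mathcal O(\sqrt m)$.

(b) Solve $(1+o(1))R\tau_m\le\epsilon$ for $m$. ∎

**Remark.**

(a) *Leading term.* Neither $L$, the total variance $\nu^2$, nor the dimension appears in it. The proofs hold unchanged in a separable Hilbert space, with convergence in norm.

(b) *Other gap functions.* We used only that $G$ is convex, nonnegative and satisfies (2). When $B$ is a normal cone, the optimality gap of a convex program and the duality gap of a convex-concave game have these properties. Proposition 1 therefore applies to them. Both dominate $G$ on the feasible set, and the hard instances below are convex programs, so the lower bounds apply as well.

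(c) *Resolvents.* The scheme uses $\mathcal O(\epsilon^{-1}\sqrt{\ln\ln(1/\epsilon)})$ resolvents, slightly more than the $\mathcal O(\epsilon^{-1})$ of [1]. We do not claim that this count is optimal.

## IV. Lower Bounds

Let $n=1$, let $B$ be the normal cone of $[-1,1]$, and let the noise be i.i.d. $\mathcal N(0,\sigma^2)$. These instances embed in any dimension along a coordinate axis.

We may assume that $\hat x_m\in[-1,1]$. Indeed, $G=+\infty$ outside this interval, and the laws of the first $m$ samples are equivalent for all $A$. If $\hat x_m$ leaves the interval with positive probability, its expected gap is therefore infinite on every instance.

The next lemma, which follows Farrell's argument [12], says that a convergent scheme cannot always respond to perturbations below $\tau_m$.

**Lemma 6 (Insensitivity).** *Suppose that $\hat x_m$ converges a.s. when $A=A^0$. Fix $\beta\in(0,1)$ and continuous functions $\varphi_\pm:\mathbb R\to[-1,1]$. Let $\mathbb E_{m,\pm}$ denote expectation when $A=A^0+\beta\tau_m\varphi_\pm$. Then*
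$$\liminf_{m\to\infty}\big|\mathbb E_{m,+}[\hat x_m]-\mathbb E_{m,-}[\hat x_m]\big|=0.$$

*Proof.* Write $\mathbb P^0$ for the law under $A^0$, and fix $\delta>0$. Choose $m_0$ so that the stopping time
$$\vartheta\triangleq\inf\{m>m_0:\ |\hat x_m-\hat x_{m_0}|>\delta\}$$
satisfies $\mathbb P^0(\vartheta<\infty)\le\delta$. Let $\ell_j=j^j$ and $F_j=\{\ell_{j-1}<\vartheta\le\ell_j\}$.

Under $\mathbb P_{\ell_j,\pm}$, consider the log-likelihood ratio of the first $\ell_j$ samples against $\mathbb P^0$. It is at most $\beta^2\ln\ln\ell_j$ plus a centered martingale of variance at most $2\beta^2\ln\ln\ell_j$. Since $\ln\ln\ell_j\sim\ln j$ and $\beta<1$, it is at most $\ln j$ with probability tending to one. Hence
$$\mathbb P_{\ell_j,\pm}(F_j)\le j\,\mathbb P^0(F_j)+o(1).$$
The events $F_j$ are disjoint and $\sum_j1/j=\infty$. So $j\,\mathbb P^0(F_j)\to0$ along a subsequence.

On the first $\ell_{j-1}$ samples, the relative entropy of $\mathbb P_{\ell_j,\pm}$ with respect to $\mathbb P^0$ is $\mathcal O(\ln j/j)$. The total variation distance therefore tends to zero. Along the subsequence, for both signs,
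$$\mathbb P_{\ell_j,\pm}(\vartheta\le\ell_j)\le\delta+o(1),\qquad\mathbb E_{\ell_j,\pm}[\hat x_{m_0}]\to\mathbb E^0[\hat x_{m_0}].$$
Both means $\mathbb E_{\ell_j,\pm}[\hat x_{\ell_j}]$ are then within $3\delta+o(1)$ of $\mathbb E^0[\hat x_{m_0}]$. Let $\delta\downarrow0$. ∎

**Theorem 2 (The price of a.s. convergence).** *Consider any scheme whose reported points converge a.s. on every instance satisfying Assumptions 1 and 2, where $L>0$.*

(a) *With the supremum taken over these instances,*
$$\limsup_{m\to\infty}\ \frac{\sup\mathbb E[G(\hat x_m)]}{R\tau_m}\ge1.$$
*In particular, the constant $2$ in Proposition 1(b) cannot be reduced.*

(b) *For every positive sequence $\rho_m\to0$, there is a single instance on which $\mathbb E[G(\hat x_m)]\ge\rho_mR\tau_m$ for infinitely many $m$. In particular, $\limsup_m\sqrt m\,\mathbb E[G(\hat x_m)]=\infty$ on some instance.*

*Proof.* (a) Take $A^0=0$ and $\varphi_\pm\equiv\mp1$. The two perturbed instances have gaps $G_\pm(x)=\beta\tau_m(1\mp x)$. The sum of their expected gaps is
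$$\beta\tau_m\big(2-\mathbb E_{m,+}[\hat x_m]+\mathbb E_{m,-}[\hat x_m]\big).\tag{11}$$
Apply Lemma 6 and let $\beta\uparrow1$.

(b) We construct nondecreasing maps $A^{(k)}$ that vanish on nested intervals $I_k$. Start with $A^{(0)}=0$ and $I_0=[-1,1]$.

Write $I_k=[u-3h,u+3h]$. Let $\varphi_+$ equal $-1$ on $(-\infty,u+h]$, equal $0$ on $[u+2h,\infty)$, and be affine in between. Put
$$\varphi_-(y)=-\varphi_+(2u-y),\qquad g_\pm(x)=h\pm(u-x).$$
Apply Lemma 6 with $A^0=A^{(k)}$ and $\beta=1/2$. Since $g_++g_-=2h$, there are arbitrarily large $m$ for which one of the signs satisfies $\mathbb E_{m,\pm}[g_\pm(\hat x_m)]\ge3h/4$.

Choose such an $m=n_k$ and such a sign, and set
$$a_k=\tau_{n_k}/2,\qquad A^{(k+1)}=A^{(k)}+a_k\varphi_\pm .$$
This map vanishes on the interval $I_{k+1}$ with endpoints $u\pm2h$ and $u\pm3h$.

Take $n_k$ large enough that $\rho_{n_k}\le h/4$ and $a_k/h\le L2^{-k-1}$. Then $A^{(k)}$ converges uniformly to a nondecreasing $L$-Lipschitz map $A$. Take the later $a_i$ so small that the laws of $\hat x_{n_k}$ under $A$ and $A^{(k+1)}$ differ by at most $h/8$ in total variation. This is possible because that distance is at most $\sqrt{n_k}\sum_{i>k}a_i/\sigma$.

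Every later perturbation is nondecreasing and vanishes somewhere in $I_{k+1}$. Hence $\mp A(u\pm h)\ge a_k$. Testing the gap at $u\pm h$ and using $G\ge0$ gives $G\ge a_kg_\pm$. The function $g_\pm$ has oscillation $2$ on $[-1,1]$, so under $A$,
$$\mathbb E[G(\hat x_{n_k})]\ge a_k(3h/4-h/4)=\tau_{n_k}h/4\ge\rho_{n_k}\tau_{n_k}.$$
For the last claim, take $\rho_m=(\ln\ln m)^{-1/4}$. ∎

Convergence in probability is cheaper, but it is not free.

**Proposition 2 (The price of convergence in probability).**

(a) *If $\hat x_m$ converges in probability on every instance, then $\sqrt m\,\sup\mathbb E[G(\hat x_m)]\to\infty$.*

(b) *For any sequence $1\le h_m\uparrow\infty$, some scheme has $\mathbb E[G(\hat x_m)]=\mathcal O(h_m/\sqrt m)$ and $\hat x_m\to x^*$ in mean square.*

*Proof.* (a) Fix $\beta>0$. Let $\mathbb E_{m,\pm}$ now refer to $A\equiv\mp\beta\sigma/\sqrt m$, and let $\mathbb P^0$ refer to $A=0$. The likelihood ratio of the first $m$ samples has second moment $e^{\beta^2}$ under $\mathbb P^0$. Hence
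$$\mathbb E_{m,\pm}|\hat x_m-\hat x_{m_0}|\le e^{\beta^2/2}\,\|\hat x_m-\hat x_{m_0}\|_{L^2(\mathbb P^0)}\qquad(m\ge m_0).$$
The bounded sequence $\hat x_m$ is Cauchy in $L^2(\mathbb P^0)$. For fixed $m_0$, we also have $\mathbb E_{m,\pm}[\hat x_{m_0}]\to\mathbb E^0[\hat x_{m_0}]$. It follows that $\mathbb E_{m,+}[\hat x_m]-\mathbb E_{m,-}[\hat x_m]\to0$.

As in (11), the worst-case expected gap is at least $(1-o(1))\beta\sigma/\sqrt m$. Since $\beta$ is arbitrary, the claim follows.

(b) For $K=1,2,4,\dots$, execute $\mathrm{Run}(\mathbb B,\mu,K)$ with $\mu=\min\{h_{K^2},\sqrt K\}/K$, and report the latest output. The output of length $K$ is reported only while $2K^2\le m\le11K^2$. Since $\mu\to0$ and $K\mu\to\infty$, both claims follow from (5) and Lemma 1. ∎

## V. Concluding Remarks

For monotone stochastic generalized equations, convergence of the reported points has a sampling cost that can be determined exactly. Convergence in probability costs a divergent factor, which may grow arbitrarily slowly. Almost sure convergence raises the sample complexity to $(2+o(1))\sigma^2R^2\epsilon^{-2}\ln\ln(1/\epsilon)$. Thus the exponent $\delta$ of [1] can be replaced by an iterated logarithm, but the order $\epsilon^{-2}$ is out of reach for every convergent scheme. To leading order, a general monotone inclusion with finite-variance noise is no harder than deciding the sign of one Gaussian mean. It remains open whether the optimal sample count can be combined with $\mathcal O(1/\epsilon)$ resolvents.
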